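# The Sampling Problem for Gaussian Kernel Quadrature

Claude

*Autonomous unpublished manuscript*

**Abstract.** The accuracy of kernel quadrature with independent nodes depends strongly on the law of the nodes. We determine the best sampling density, and its error up to a factor $e^{o(m)}$, for the Gaussian kernel with fixed length-scale $\ell$ in every dimension $d$. Here $m=(d!\,n)^{1/d}$ and $n$ is the number of nodes. On $[-1,1]^d$, the smallest posterior variance attainable with regular densities is $\{e^{H_d}/(4\ell^2m)\}^m e^{o(m)}$, where $H_d$ is the $d$-th harmonic number. The product arcsine law attains it for a wide class of integration measures, and every other continuous density loses a factor exponential in $m$. For a standard Gaussian target, the optimum is $\{(s-1)/(s+1)\}^{m}e^{o(m)}$ with $s^2=1+2/\ell^2$. It is attained by an explicit compactly supported density, which is the semicircle law when $d=1$. For $d\ge2$, the same conclusions hold for the worst-case mean square error. The main tool is a lower bound showing that, at regularly sampled nodes, integration is as hard as uniform approximation. This barrier disappears for singular laws. For product targets on the cube with $d\geq2$, independent nodes drawn from a union of hyperplanes beat every regular density at the leading order of the exponent.

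**Keywords:** Bayesian Quadrature, Gaussian Kernel, Optimal Sampling, Lower Bounds, Plurisubharmonic Functions

## 1 Introduction

Numerical integration is often the limiting step of a statistical computation, particularly when each evaluation of the integrand is expensive. Kernel quadrature exploits smoothness by integrating a kernel interpolant. In its Bayesian form it also returns a posterior variance, which equals its squared worst-case error (Briol et al., 2019).

Independent nodes are simple to generate, but their law matters. Briol et al. (2017) changed the error by several orders of magnitude by changing this law, in experiments with a Gaussian kernel and a Gaussian target. They posed the *sampling problem*: find the law that minimises the worst-case root mean square error. As a practical substitute, they searched over tempered versions of the target.

For Sobolev kernels of order $\alpha$, Bandoni, Robert and Stoehr (2026) gave tempering a theoretical basis. Their error bound is minimised by the target density raised to the power $2d/(2\alpha+d)$. They observe that the limit $\alpha\to\infty$ does not describe infinitely smooth kernels. They suggest that the geometry of the domain should then determine the design, and leave the question open for a fixed length-scale.

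Two difficulties arise for the Gaussian kernel. First, general guarantees for independent sampling lose a logarithmic factor in the sample size (Bach, 2017; Sonnleitner and Ullrich, 2023). When convergence is exponential, even a constant factor changes the exponent. Second, approximation widths do not bound integration errors from below, because the residual can cancel under the integral. Gauss rules owe their doubled degree of exactness to this cancellation. Any proof that a sampling law is optimal must rule it out for all competitors.

In this paper, we solve the sampling problem for the Gaussian kernel at the exponential scale, over densities that satisfy a mild regularity condition and may depend on $n$. We prove that cancellation gains at most a polynomial factor for such densities (Theorem 1). We then identify the optimal density and its error, on the cube and for Gaussian targets (Theorem 2). On the cube, this confirms the suggestion of Bandoni, Robert and Stoehr for randomised designs. Finally, we show that regularity is essential, since suitable singular laws retain part of the Gauss effect (Theorem 3).

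**Outline.** Sections 2 and 3 contain notation and background. The results are stated in Section 4 and their limits are discussed in Section 5. All proofs are in Appendix A.

## 2 Notations

We write $\mathsf K=[-1,1]^d$, $H_d=\sum_{j=1}^d1/j$ and
$$m=(d!\,n)^{1/d}.$$
The polynomials of total degree at most $m$ thus form a space of dimension $(1+o(1))n$.

The Euclidean norm is $\|\cdot\|_2$, and $\mathsf D(z,r)\subset\mathbb C^d$ is the closed polydisc of centre $z$ and radius $r$. For $\beta\in\mathbb N_0^d$, let $|\beta|=\sum_j\beta_j$. We denote by $T_\beta$ the product Chebyshev polynomials and by $\psi_\beta$ the product Hermite functions, orthonormal in $L^2(\mathbb R^d)$. For $\Gamma\subset\mathbb N_0^d$, let $\mathcal P_\Gamma=\operatorname{span}\{T_\beta:\beta\in\Gamma\}$. The set $\Gamma$ is *lower* if it is closed under decreasing coordinates. The standard Gaussian density is $\phi$.

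Positive constants $c,C$ do not depend on $n$ and may change from line to line. Almost sure statements follow from summable probability bounds, so they hold under any coupling of the designs for different $n$.

## 3 Bayesian Quadrature

**Problem formulation.** Throughout, $k(x,x')=\exp\{-\|x-x'\|_2^2/(2\ell^2)\}$ with $\ell>0$ fixed. Put $g_\ell(z)=\exp\{-\sum_jz_j^2/(2\ell^2)\}$. The reproducing kernel Hilbert space $\mathcal H_k$ consists of the functions
$$f(x)=g_\ell(x)\sum_\beta F_\beta x^\beta,\qquad \|f\|_{\mathcal H_k}^2=\sum_\beta F_\beta^2\,\ell^{2|\beta|}\beta!<\infty \tag{1}$$
(Steinwart, Hush and Scovel, 2006).

Let $\Pi$ be the integration measure and $\mu_\Pi=\int k(\cdot,x)\,\Pi(\mathrm dx)$. Given nodes $x_1,\dots,x_n$, the rule $\widehat\Pi_n(f)=\sum_i\omega_if(x_i)$ uses the weights for which $\mu_n=\sum_i\omega_ik(\cdot,x_i)$ is closest to $\mu_\Pi$. Call a function *null* if it vanishes at every node. The posterior variances of the integral and of a function value are
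$$V_n=\|\mu_\Pi-\mu_n\|_{\mathcal H_k}^2=\sup_f\Pi(f)^2,\qquad v_n(x)=\sup_ff(x)^2,$$
where both suprema run over null functions in the unit ball of $\mathcal H_k$.

For independent nodes with law $P_n$, the squared objective of Briol et al. (2017) on this ball is
$$R_n=\sup_{\|f\|_{\mathcal H_k}\le1}\mathbb E\big[\,|\widehat\Pi_n(f)-\Pi(f)|^2\big]\le\mathbb E[V_n]\le1 .$$

**Existing guarantees.** Deterministic rules for this kernel are studied by Kuo, Sloan and Woźniakowski (2017) and Karvonen, Oates and Girolami (2021). On $[-1,1]$, Karvonen and Suzuki (2022) show that the minimal uniform approximation error is $(2\ell)^{-n}(n!)^{-1/2}$ up to a subexponential factor, and that Chebyshev nodes attain it. The benefit of clustering near the boundary was established by Rieger and Zwicknagl (2014).

Among random designs, leverage-score sampling (Bach, 2017), optimal least-squares sampling (Cohen and Migliorati, 2017) and the candidate pools of Neumayer, Schäfer and Ullrich (2026) use of order $N\log N$ independent points to control $N$ directions. In our setting, this replaces $m$ by a multiple of $m/(\log m)^{1/d}$ in the exponent. Determinantal designs (Belhadji, Bardenet and Chainais, 2019) avoid oversampling by making the nodes dependent.

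In Sobolev spaces, integration and $L^1$ approximation have comparable errors for every design (Krieg and Sonnleitner, 2024). That result relies on compactly supported bumps, which $\mathcal H_k$ does not contain. Gauss rules show that it fails here.

## 4 Sampling Theory for the Gaussian Kernel

### 4.1 Main idea and overview

The classical lower bound for cubature squares a null polynomial to make it non-negative. Squaring doubles the degree and therefore loses a factor two in the exponent. We first take an approximate square root. Since $\log v_n$ extends to a plurisubharmonic function on $\mathbb C^d$, the Ohsawa–Takegoshi theorem provides a holomorphic $F$ with $|F|\lesssim v_n^{1/4}$ and equality at a chosen point.

The function $F(z)\overline{F(\bar z)}$ is non-negative on $\mathbb R^d$ and has the size of a null function, although it is not null. Randomness controls its quadrature sum. A typical node can be moved slightly without changing the order of $V_n$, and this forces $|\omega_i|v_n^{1/2}\lesssim V_n^{1/2}$ near $x_i$.

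For the matching upper bound, we show that $N+o(N/\log N)$ independent points control an $N$-dimensional polynomial space up to a subexponential factor. The relevant point density is the critical one of Landau (1967) and Berman and Ortega-Cerdà (2018).

### 4.2 Assumptions

**(H1)** One of the following holds.

- **(B)** $\Pi$ is a probability measure on $\mathsf K$, and there are $c_0,a_0>0$ with $\Pi(x+r\mathsf K)\ge c_0r^{a_0}$ for all $x\in\mathsf K$ and $0<r\le1$.
- **(U)** $\Pi=\mathcal N(\mathbf 0_d,\mathbf I_d)$.

**(H2)** The nodes are independent with a density $p_n$ that is *regular*: for some $a,A>0$ and all large $n$,
$$\int_{\mathbb R^d}\{p_n(x)^a+\|x\|_2^a\}\,p_n(x)\,\mathrm dx\le n^A .$$

Case (B) includes the uniform measure and the Beta-type targets of Bandoni, Robert and Stoehr (2026). Condition (H2) holds for every fixed density in $L^{1+a}$ with a finite moment of positive order. It also holds for dilations of such a density by factors between two powers of $n$.

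### 4.3 Integration is as hard as approximation

**Theorem 1.** *Assume (H1) and (H2). For every $c>0$, there is $C>0$ such that, for all large $n$, the following holds with probability at least $1-n^{-c}$. For every cube $\mathsf U=y+\mathsf K$ with $y\in n\mathsf K$,*
$$\max_{x\in\mathsf U}v_n(x)^{1/2}\;\inf_{x\in\mathsf U}\Pi(x+n^{-C}\mathsf K)\le n^CV_n^{1/2}+e^{-n^2}. \tag{2}$$
*Moreover,*
$$V_n\le n^CR_n+e^{-n^2}. \tag{3}$$

In case (B), after increasing $C$, this gives
$$V_n\le\max_{\mathsf K}v_n\le n^CV_n+e^{-n^2}. \tag{4}$$

### 4.4 Optimal sampling densities

In case (B), set
$$p_n^\star(x)=\prod_{j=1}^d\frac1{\pi\sqrt{1-x_j^2}},\qquad \lambda_n=\frac{e^{H_d}}{4\ell^2m}.$$
In case (U), set $s=(1+2/\ell^2)^{1/2}$, $r_n=(2m/s)^{1/2}$ and
$$p_n^\star(x)\propto\big(r_n^2-\|x\|_2^2\big)_+^{d/2},\qquad \lambda_n=\lambda=\frac{s-1}{s+1}.$$

We say that $p_n$ *oversamples a region* if there are $\eta_0>0$ and a non-empty open set $\mathsf G$, both independent of $n$, with the following property. In case (B), $\mathsf G\subset\mathsf K$ and $p_n\ge(1+\eta_0)p_n^\star$ on $\mathsf G$. In case (U), $\mathsf G$ lies in the unit ball and the same inequality holds on $r_n\mathsf G$.

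**Theorem 2.** *Assume (H1) and (H2). Almost surely:*

*(a) $\displaystyle\liminf_{n\to\infty}V_n^{1/m}/\lambda_n\ge1$.*

*(b) If $p_n=p_n^\star$, then $\displaystyle\lim_{n\to\infty}V_n^{1/m}/\lambda_n=1$.*

*(c) If $p_n$ oversamples a region, then $\displaystyle\liminf_{n\to\infty}V_n^{1/m}/\lambda_n\ge1+c$ for a deterministic $c>0$.*

*Statements (a) and (c) also hold with $R_n$ or $\mathbb E[V_n]$ in place of $V_n$. So does (b) when $d\ge2$.*

**Targets on the cube.** The optimal density depends on neither $\Pi$ nor $\ell$. Let $p\in L^{1+a}$ be any other fixed density on $\mathsf K$ that is continuous almost everywhere. It exceeds the arcsine density at an interior continuity point, so it oversamples a region. The arcsine law is therefore the unique optimum in this class. In particular, the uniform density, which is the limit of the tempered proposals as $\alpha\to\infty$, loses a factor $e^{cm}$.

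**Gaussian targets.** A draw from $p_n^\star$ consists of the first $d$ coordinates of a uniform point in the ball of radius $r_n$ in $\mathbb R^{2d}$. A tempered proposal $\mathcal N(\mathbf 0_d,\sigma_n^2\mathbf I_d)$ with $\sigma_n^2\asymp m$ oversamples a region near the edge of the support of $p_n^\star$. It is therefore exponentially suboptimal.

The running example of Briol et al. (2017) has $d=1$ and $\ell^2=1/2$. There, the best almost sure worst-case error over regular densities is $\{(1+\sqrt5)/2\}^{-n+o(n)}$. It is attained by the semicircle law of radius $(2n/\sqrt5)^{1/2}$.

### 4.5 Singular sampling laws

On the cube, Theorem 2(a) gives $V_n\ge m^{-(1+o(1))m}$ for every regular density. Independent sampling can nevertheless do better.

**Theorem 3.** *Assume (H1)(B), $d\ge2$, and that the first coordinate is independent of the others under $\Pi$. Let $\kappa<(1-2^{-d})^{-1/d}$. There are non-atomic laws $P_n$ on $\mathsf K$, each supported on finitely many parallel hyperplanes, such that $n$ independent nodes from $P_n$ satisfy, almost surely for all large $n$,*
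$$V_n\le m^{-\kappa m}.$$
*If $d\ge3$, then also $R_n\le m^{-\kappa m}$ for all large $n$.*

On the square, these laws reach a given accuracy with asymptotically three quarters of the nodes that the best regular density needs, up to an arbitrarily small loss. For $d\ge3$, minimisers of the unrestricted problem of Briol et al. (2017) cannot form a regular sequence of densities, even when the target is uniform.

## 5 Discussion

The sampling problem for the Gaussian kernel has two regimes. Among regular densities it reduces to an approximation problem and has an explicit solution. Among arbitrary laws, the cancellation specific to quadrature reappears.

We do not determine the unrestricted optimum. Squaring a null polynomial of degree $\lceil m\rceil$ gives $V_n\ge m^{-(2+o(1))m}$ for every design in case (B). In the setting of Theorem 3, the best exponent therefore lies between $(1-2^{-d})^{-1/d}$ and $2$. We also leave open the minimisation of $R_n$ when $d=1$, where our bounds do not make atypical designs negligible. In case (U), densities that oversample no region are covered by Theorem 2(a), but we do not prove that they are strictly worse.

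The results are asymptotic and assume exact evaluations and exact arithmetic. They do not address the conditioning of the kernel matrix, which limits the accuracy available in floating point.

## Appendix A. Proofs

We first collect the analytic tools and prove Theorem 1. We then establish the norming inequality behind all the upper bounds, and finally prove Theorems 2 and 3. Throughout, $n$ is large.

### A.1 Preliminaries

We use three published results.

*Extension from a point* (Ohsawa and Takegoshi, 1987). Let $\varphi$ be plurisubharmonic on the ball of centre $z_0$ and radius $R$ in $\mathbb C^d$, with $\varphi(z_0)>-\infty$. There is a holomorphic $F$ on this ball with $F(z_0)=e^{\varphi(z_0)/2}$ and $\int|F|^2e^{-\varphi}\le C_dR^{2d}$. Its combination with the mean value inequality below follows Demailly (1992).

*Mahler's inequality* (Mahler, 1960). If $g(t)=\sum_{|b|\le K}g_be^{\mathrm ibt}$, then
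$$\log|g_b|\le\int_0^{2\pi}\log|g(t)|\,\frac{\mathrm dt}{2\pi}+\log\binom{2K}{K-b}. \tag{5}$$

*Concentration* (Boucheron, Lugosi and Massart, 2013). Let $Y$ be a function of $N$ independent variables. If $Y_i$ does not depend on the $i$-th variable, the Efron–Stein inequality gives $\operatorname{Var}Y\le\sum_i\mathbb E(Y-Y_i)^2$. If changing one variable changes $Y$ by at most one, McDiarmid's inequality gives $\mathbb P[Y\ge\mathbb EY+t]\le e^{-2t^2/N}$.

**Lemma 4.** *Let $\varphi\le0$ be plurisubharmonic in the interior of $\mathsf D(0,4)$, with $e^\varphi$ continuous. For $x_0\in\mathsf K$ with $\varphi(x_0)>-\infty$ and $0<r\le1/4$,*
$$\int_{\mathsf K}|\varphi|\le C_d|\varphi(x_0)|,\qquad \int_{\mathsf K}\Big\{\max_{\mathsf D(x,r)}\varphi-\varphi(x)\Big\}\mathrm dx\le C_d\sqrt r\,|\varphi(x_0)|.$$

*Proof.* Let $d=1$. The Riesz representation on $|z|<3$ and Harnack's inequality give
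$$\varphi(z)=g(z)+\int_{|w|\le2}\log|z-w|\,\nu(\mathrm dw).$$
Here $\nu\geq 0$, $g$ is harmonic on $|z|<2$, and both $\nu(|w|\le2)$ and $\sup_{|z|\le3/2}|g|$ are at most $C|\varphi(x_0)|$. The first bound follows by integration. The second integrand is at most
$$Cr|\varphi(x_0)|+\int_{|w|\le 2}\log\Big(1+\frac r{|x-w|}\Big)\nu(\mathrm dw),$$
and $\log(1+t)\le\sqrt t$ gives the second bound.

For general $d$, the first bound follows by integrating one coordinate at a time. For the second, let $\varphi_j(z)$ be the maximum of $\varphi$ over perturbations of modulus at most $r$ in each of the first $j$ coordinates. Then $\varphi\le\varphi_j\le0$, and $\varphi_{j-1}$ is subharmonic in $z_j$. Apply the one-dimensional bound in $z_j$, average it over its base point, and integrate over the other coordinates. This gives $\int_{\mathsf K}(\varphi_j-\varphi_{j-1})\le C\sqrt r\int_{\mathsf K}|\varphi|$. Sum over $j$. ∎

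The next lemma compares $\mathcal H_k$ with a diagonal norm in the Chebyshev basis. In dimension one, its first bound appears in Karvonen and Suzuki (2022). Define
$$\Phi(\beta)=\sum_{j=1}^d\max\big\{0,\tfrac12\log\beta_j!+\beta_j\log(2\ell)\big\}.$$
By convexity, $\Phi$ is non-decreasing in each coordinate.

**Lemma 5.** *We have $\|g_\ell T_\beta\|_{\mathcal H_k}\le Ce^{\Phi(\beta)}$. If $f\in\mathcal H_k$ and $f/g_\ell=\sum_\beta c_\beta T_\beta$ on $\mathsf K$, then $|c_\beta|\le Ce^{-\Phi(\beta)}\|f\|_{\mathcal H_k}$.*

*Proof.* Both claims tensorise, so let $d=1$. Put $\sigma_b^{-2}=(2\ell)^{2b}b!\asymp e^{2\Phi(b)}$.

The coefficient of $x^{b-2j}$ in $T_b$ has modulus at most $2^{b-2j}b^j/j!$, and $(b-2j)!\le b!\,(e/b)^{2j}$. By (1),
$$\|g_\ell T_b\|_{\mathcal H_k}^2\le\sigma_b^{-2}\sum_{j\ge0}\frac{\{e/(4\ell^2)\}^{2j}}{j!^2}.$$

The $b$-th Chebyshev coefficient of $x^{b+2j}$ is at most $2^{1-b-2j}\binom{b+2j}j$. Hence the squared norm of the functional $f\mapsto c_b$ is at most
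$$4\sigma_b^2\sum_{j\ge0}\frac{(2\ell)^{-4j}}{j!^2}\,\frac{b!\,(b+2j)!}{(b+j)!^2}.$$
The last fraction is at most $\binom{2j}j\le4^j$, so the series is bounded uniformly in $b$. ∎

### A.2 Proof of Theorem 1

Complexify $\mathcal H_k$. The map $z\mapsto k(\cdot,z)$ is entire, with norm $\exp(\|\operatorname{Im}z\|_2^2/\ell^2)$. Thus $\log\|Qk(\cdot,z)\|$ is plurisubharmonic for every orthogonal projection $Q$. Taking the projection onto the null functions extends $v_n$ to $\mathbb C^d$, with
$$v_n(z)=\|Qk(\cdot,z)\|^2,\qquad v_n(\bar z)=v_n(z).$$

Fix the exponent $c$ of the statement. By (H2), Hölder's inequality and Markov's inequality, there is an integer $b\ge2$ such that $L=n^b$ has the following property. The complement of $L\mathsf K$, and every set of volume at most $1/L$, has $P_n$-probability at most $n^{-c-2}$. Put
$$\Lambda=L^{d+4},\qquad r=\Lambda^{-2},\qquad J=\Lambda^2,\qquad R=\ell\Lambda .$$

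**Step 1: the weights.** We claim that, with probability at least $1-4n^{-c-1}$, every $i$ satisfies
$$x_i\in L\mathsf K,\qquad|\omega_i|\le e^\Lambda,\qquad|\omega_i|\max_{\mathsf D(x_i,r)}v_n^{1/2}\le4V_n^{1/2}. \tag{6}$$

Fix $i$ and condition on the other nodes. Let $Q_i$ project onto the functions vanishing at them, and put $h=Q_i\mu_\Pi$ and $A(z)=Q_ik(\cdot,z)$. Let $B(z)$ be the component of $A(z)$ orthogonal to $h$.

Both $A$ and $B$ have the form $Qk(\cdot,z)$, where $Q$ has corank at most $n$. The range of such a $Q$ contains a non-zero function $g_\ell q$, with $q$ a polynomial of degree at most $n$ in the first coordinate. Lemma 5 then gives
$$\max_{x\in\mathsf K}\|Qk(\cdot,x)\|\ge e^{-Cn\log n}.$$
Apply Lemma 4 to $\log\|Qk(\cdot,Lz)\|-16dL^2/\ell^2$. For $E\in\{A,B\}$, we obtain
$$\int_{L\mathsf K}\log\frac1{\|E(x)\|}\,\mathrm dx\le CL^{d+2},\qquad\int_{L\mathsf K}\log\frac{\max_{\mathsf D(x,r)}\|E\|}{\|E(x)\|}\,\mathrm dx\le CL^{d+2}\sqrt r .$$
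Both integrands are non-negative. Outside three subsets of $L\mathsf K$, each of volume at most $C/L^2$, we therefore have
$$\|A(x)\|\ge e^{-\Lambda},\qquad\max_{\mathsf D(x,r)}\|A\|\le2\|A(x)\|,\qquad\max_{\mathsf D(x,r)}\|B\|\le2\|B(x)\|. \tag{7}$$
These subsets do not depend on $x_i$. So $x_i$ lies in $L\mathsf K$ and satisfies (7) with probability at least $1-4n^{-c-2}$.

Assume that it does. The residual $\mu_\Pi-\mu_n$ equals $h-\omega_iA(x_i)$ and is orthogonal to $A(x_i)$. If $h=0$, then $\omega_i=0$ and there is nothing to prove. Otherwise,
$$|\omega_i|\le\frac{\|h\|}{\|A(x_i)\|}\le e^\Lambda,\qquad V_n^{1/2}=\|h\|\sin\angle(h,A(x_i))=\frac{\|h\|\,\|B(x_i)\|}{\|A(x_i)\|}.$$
The sine of the angle between complex lines satisfies the triangle inequality. For $z\in\mathsf D(x_i,r)$, it follows that
$$v_n(z)^{1/2}=\|A(z)\|\sin\angle(A(z),A(x_i))\le\|B(z)\|+\|A(z)\|\frac{\|B(x_i)\|}{\|A(x_i)\|}\le4\|B(x_i)\|.$$
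This proves (6). Steps 2 and 3 are deterministic on this event.

**Step 2: a non-negative test function.** Let $x_0$ maximise $v_n$ on $\mathsf U$, and put $M=v_n(x_0)^{1/2}$. We may assume $M\ge e^{-n^2}$, since (2) is trivial otherwise.

On the product of the Bernstein ellipses of parameter $2$ around $\mathsf U$, we have $\frac12\log v_n\le C$. The polydisc $\mathsf D(x_0,2r)$ lies in the product of the ellipses of parameter $1+C\sqrt r$. By the three-circles theorem, $\frac12\log v_n\le\log M+C\sqrt r\,n^2$ there. Hence $v_n^{1/2}\le2M$ on $\mathsf D(x_0,2r)$.

Apply the extension theorem to $\varphi=\frac12\log v_n$ on the ball of centre $x_0$ and radius $3R$. Let $F$ be the resulting function and put $f(z)=F(z)\overline{F(\bar z)}$. Then $f$ is holomorphic, non-negative at real points, and $f(x_0)=M$. The mean value inequality on $\mathsf D(z,r)$ and the symmetry of $v_n$ give
$$|f(z)|\le\Theta\max_{\mathsf D(z,r)}v_n^{1/2}\quad\text{for }\|z\|_2\le R,\qquad\Theta=C(R/r)^{2d}\le n^C. \tag{8}$$
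In particular, $|f|\le2\Theta M$ on $\mathsf D(x_0,r)$. Cauchy's estimate, together with (6) and (8), yields
$$f\ge M/2\ \text{ on }x_0+n^{-C}\mathsf K,\qquad\sum_i|\omega_i|f(x_i)\le4n\Theta V_n^{1/2}. \tag{9}$$

**Step 3: return to $\mathcal H_k$.** Let $G=f/g_\ell$. Since $rR\le1$, (8) implies $|G(z)|\le C\Theta\exp\{\|z\|_2^2/(2\ell^2)\}$ for $\|z\|_2\le R$. Let $G_J$ be its Taylor polynomial of total degree $J$ at the origin, and put $\tilde f=g_\ell G_J$.

For $|\beta|\le J$, Cauchy's estimate with radii $\ell\sqrt{\beta_j}$ gives
$$G_\beta^2\,\ell^{2|\beta|}\beta!\le C\Theta^2\prod_j\frac{e^{\beta_j}\beta_j!}{\beta_j^{\beta_j}}\le n^C .$$
By (1), $\|\tilde f\|_{\mathcal H_k}\le n^C$, and so $|\tilde f|\le n^C$ on $\mathbb R^d$.

Each homogeneous part of $G$ is bounded by $C\Theta e^{J/2}$ on the ball of radius $R$. Hence $|f-\tilde f|\le C\Theta e^{-J/2}$ on the real ball of radius $R/e$. This ball contains all the nodes, and its complement has $\Pi$-mass at most $e^{-J/C}$. By (6) and (9),
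$$\Pi(\tilde f)\ge\tfrac M2\Pi(x_0+n^{-C}\mathsf K)-e^{-J/C},\qquad\widehat\Pi_n(\tilde f)\le n^CV_n^{1/2}+e^{-J/C}.$$
Since $\Pi(\tilde f)-\widehat\Pi_n(\tilde f)\le\|\tilde f\|_{\mathcal H_k}V_n^{1/2}$, this proves (2).

**Step 4: the mean square error.** Let $E_J$ project onto the functions $g_\ell q$ with $\deg q\le J$. By (1), $\|(I-E_J)k(\cdot,x)\|^2$ is the probability that a Poisson variable of mean $\|x\|_2^2/\ell^2$ exceeds $J$. This is at most $e^{-J}$ when $\|x\|_2\le R/e$. On the event (6), it follows that
$$\|(I-E_J)(\mu_\Pi-\mu_n)\|\le e^{-J/C}.$$
Summing over an orthonormal basis of the range of $E_J$ gives
$$\mathbb E\|E_J(\mu_\Pi-\mu_n)\|^2\le(J+1)^dR_n.$$
Markov's inequality proves (3), outside a further event of probability $n^{-c-1}$. ∎

### A.3 The norming inequality

In this subsection, $m$ is an arbitrary large parameter. An event holds *with overwhelming probability* if its complement has probability at most $\exp(-cm^{3d/5})$. Put
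$$\tau=\frac1{2d+3},\qquad m_1=\lceil m^{1-\tau}\rceil.$$
Let $\mu$ be the uniform probability on $\mathbb T^d=(\mathbb R/2\pi\mathbb Z)^d$. For a finite $S\subset\mathbb Z^d$, let $\mathcal T_S$ be the space of trigonometric polynomials with frequencies in $S$, and put $S^+=S+\{0,\dots,m_1-1\}^d$.

**Proposition 6.** *Let $\mathsf A$ be a fixed cube in $\mathbb T^d$, possibly the whole torus, and let $\emptyset\ne S\subset\mathbb Z^d\cap[-4m,4m]^d$. Let $\theta_1,\dots,\theta_n$, with $n\le Cm^d$, be independent with a common law that dominates $\rho\,\mu|_{\mathsf A}$. Suppose that $n\rho\ge|S^+|+m^{d-\tau}$. With overwhelming probability, every $q\in\mathcal T_S$ satisfies*
$$\|q\|_\infty\le m^{Cm_1}\max\Big\{\max_{\theta_i\in\mathsf A}|q(\theta_i)|,\ \sup_{\mathbb T^d\setminus\mathsf A}|q|\Big\}.$$

*Proof.* Put $N=|S^+|\le Cm^d$. It suffices to prove that, with overwhelming probability,
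$$\|q\|_\infty\le m^{Cm_1}\max_{i\le N}|q(\vartheta_i)|\quad\text{for all }q\in\mathcal T_S, \tag{10}$$
where $\vartheta_1,\dots,\vartheta_N$ are independent with law $\mu$.

Indeed, the $\vartheta_i$ that fall in $\mathsf A$ form a uniform sample of $\mathsf A$ of size $\operatorname{Bin}(N,\mu(\mathsf A))$. The $\theta_i$ contain such a sample of size $\operatorname{Bin}(n,\rho\mu(\mathsf A))$. By Hoeffding's inequality, the first sample can be coupled to lie inside the second, except with probability $\exp(-cm^{d-2\tau})$.

*Step 1: null functions are spread over the torus.* Fix $0\le j<N$ and put $D=N-j$. The elements of $\mathcal T_{S^+}$ vanishing at $\vartheta_1,\dots,\vartheta_j$ almost surely form a space of dimension $D$. Take an $L^2(\mu)$-orthonormal basis $e_1,\dots,e_D$ of it, and let
$$w_j=\frac1N\sum_{l=1}^D|e_l|^2.$$
This is a trigonometric polynomial of degree at most $Cm$, with values in $[0,1]$ and mean $D/N$. By translation invariance, $\mathbb E\,w_j(\theta)=D/N$ for every $\theta$.

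For a cube $\mathsf Q$, let $Y=N\int_{\mathsf Q}w_j\,\mathrm d\mu$, so that $\mathbb EY=D\mu(\mathsf Q)$. Removing one point adds one element to the orthonormal basis. This increases $Y$ by an amount in $[0,1]$ whose mean is $\mu(\mathsf Q)$. The Efron–Stein inequality gives $\operatorname{Var}Y\le N\mu(\mathsf Q)$.

Call $\mathsf Q$ *bad* if $w_j<D/(2N)$ throughout $\mathsf Q$. If $\mathsf Q$ has side $\sigma$, Chebyshev's inequality and the bound $\min(1,t)\le t^{1/(2d)}$ give
$$\mathbb P[\mathsf Q\text{ is bad}]\le\min\Big\{1,\frac{4N}{D^2\mu(\mathsf Q)}\Big\}\le Cm^{1/2}D^{-1/d}\sigma^{-1/2}. \tag{11}$$

*Step 2: a determinant bound.* The whole torus is not bad. Hence the open set $\{w_j<D/(2N)\}$ is covered by maximal bad dyadic cubes. The parent of such a cube $\mathsf Q$, of side $\sigma$, contains a point where $w_j\ge D/(2N)$. Also, $|w_j(z)|\le e^{Cm\|\operatorname{Im}z\|_2}$. Lemma 4, applied to $\log|w_j|-Cm\sigma$ on the rescaled parent, gives
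$$\int_{\mathsf Q}\log(1/w_j)\,\mathrm d\mu\le C\mu(\mathsf Q)\{m\sigma+\log(2N)\}.$$
Summing over dyadic scales with (11),
$$\mathbb E\int\log(1/w_j)\,\mathrm d\mu\le C\log m+Cm^{3/2}D^{-1/d}.$$

Let $\mathbf F=N^{-1/2}(e^{\mathrm i\beta\cdot\vartheta_i})_{i\le N,\,\beta\in S^+}$. The squared distance from row $j+1$ to the span of the previous rows is $w_j(\vartheta_{j+1})$. Writing the determinant as a product of these distances, as in Tao and Vu (2006), we obtain
$$\mathbb E\big[-\log\det(\mathbf F^*\mathbf F)\big]\le Cm^{d+1/2}\log m .$$

Let $Z$ count the eigenvalues of $\mathbf F^*\mathbf F$ below $e^{-m_1}$. The trace is $N$, so $m_1Z\le N-\log\det(\mathbf F^*\mathbf F)$. Since $(d+1)\tau<1/2$, it follows that $\mathbb EZ\le m_1^d/2$. Changing one point changes $Z$ by at most one, by interlacing. McDiarmid's inequality gives
$$\mathbb P[Z\ge m_1^d]\le\exp(-cm^{d(1-2\tau)})\le\exp(-cm^{3d/5}).$$

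*Step 3: one small function produces many.* Suppose that $Z<m_1^d$, and let $0\ne q\in\mathcal T_S$. Consider the products $qg$, where $g$ has frequencies in $\{0,\dots,m_1-1\}^d$. They form a subspace of $\mathcal T_{S^+}$ of dimension $m_1^d$. Some non-zero product is therefore orthogonal to the $Z$ eigenvectors just counted, and it satisfies
$$\max_i|(qg)(\vartheta_i)|^2\ge e^{-m_1}\|qg\|_{L^2(\mu)}^2\ge e^{-m_1}N^{-1}\|qg\|_\infty^2 .$$

By Bernstein's inequality, $|q|\ge\|q\|_\infty/2$ on a cube of side $c/m$. Lagrange interpolation of $g$ on an equispaced grid of $m_1^d$ points in this cube gives
$$\|qg\|_\infty\ge m^{-Cm_1}\|q\|_\infty\|g\|_\infty.$$
Combining the last two displays and cancelling $\|g\|_\infty$ proves (10). ∎

**Corollary 7.** *Let $\Gamma\subset[0,2m]^d$ be a lower set. Let $x_1,\dots,x_n$ be independent with the product arcsine law, where $n\ge|\Gamma|+m^{d-\tau/4}$. With overwhelming probability,*
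$$\max_{\mathsf K}|q|\le\exp(m^{1-\tau/4})\max_i|q(x_i)|\quad\text{for all }q\in\mathcal P_\Gamma .$$

*Proof.* Discarding nodes, we may assume $n\le Cm^d$. Put $m_2=\lceil m^{1-\tau/3}\rceil$ and $\chi(t)=T_{m_2}(1+2\sin t)$. Then $|\chi|\le1$ on $[\pi,2\pi]$, while on $[0,\pi]$,
$$\max\big\{1,\tfrac12e^{m_2\sqrt{\sin t}}\big\}\le\chi(t)\le6^{m_2}.$$

For a univariate polynomial $P$ of degree at most $2m$ and $0<\sigma\le1/2$, Chebyshev's growth bound gives
$$\max_{[-1,1]}|P|\le e^{4m\sigma}\max_{\sin t\ge\sigma}|P(\cos t)|.$$
Taking $\sqrt\sigma=m_2/(8m)$ yields
$$\max_{[-1,1]}|P|\le2e^{-m_2^2/(16m)}\max_t|P(\cos t)\chi(t)|. \tag{12}$$

Let $F(\theta)=q(\cos\theta)\prod_j\chi(\theta_j)$ and $\mathsf A=[0,\pi]^d$. Applying (12) in a coordinate that lies outside $[0,\pi]$ shows that $|F|\le2e^{-m_2^2/(16m)}\|F\|_\infty$ off $\mathsf A$.

The frequencies of $F$ lie in a set $S$ that does not depend on $q$. Since $\Gamma$ is lower, every $\beta\in S^+$ satisfies $((|\beta_j|-2m_2)_+)_{j}\in\Gamma$. Hence
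$$|S^+|\le2^d(|\Gamma|+Cm_2m^{d-1}).$$
The angles $\arccos x_i$ have law $2^d\mu|_{\mathsf A}$, so Proposition 6 applies. The term off $\mathsf A$ can be dropped, because $m_1\log m=o(m_2^2/m)$. We conclude that
$$\max_{\mathsf K}|q|\le\|F\|_\infty\le m^{Cm_1}6^{dm_2}\max_i|q(x_i)|. \qquad ∎$$

### A.4 Proof of Theorem 2 on the cube

From now on, $m=(d!\,n)^{1/d}$ again. We use Theorem 1 with failure probability $n^{-2}$, and put $\varepsilon_n=\lambda_n^{m/2}$. The terms $e^{-n^2}$ are negligible at this scale.

In both cases (B) and (U), lower bounds on $V_n$ pass to $R_n\le\mathbb E[V_n]$ through (3). The upper bounds will hold with overwhelming probability. When $d\ge2$, they pass to $\mathbb E[V_n]$ and $R_n$, since $V_n\le1$ and $m\log m=o(m^{3d/5})$. It is therefore enough to treat $V_n$.

For $t\in\mathbb R$, define the lower set
$$\Gamma_t=\{\beta:e^{-\Phi(\beta)}\ge\varepsilon_ne^{-tm}\}.$$

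**Lemma 8.** *Fix $t'<t$ and $0<\delta<1$. Then $|\beta|=(1+o(1))m$ uniformly on $\Gamma_t\setminus\Gamma_{t'}$, and*
$$|\Gamma_t|=n\Big\{1+\frac{2dt+o(1)}{\log m}\Big\},\qquad\sum_{\beta\notin\Gamma_t}e^{-\Phi(\beta)}\le Cn\,\varepsilon_ne^{-tm},$$
$$\big|\{\beta\in\Gamma_t\setminus\Gamma_{t'}:\beta_1\ge(1-\delta)|\beta|\}\big|=n\,\frac{2d(t-t')\delta^{d-1}+o(1)}{\log m}.$$

*Proof.* Write $\beta=|\beta|\xi$ with $\xi$ in the unit simplex, and put $\operatorname{Ent}(\xi)=-\sum_j\xi_j\log\xi_j$. Stirling's formula gives
$$2\Phi(\beta)=|\beta|\{\log(4\ell^2|\beta|)-\operatorname{Ent}(\xi)-1\}+O(\log(2+|\beta|)).$$
Uniformly in $\xi$, the boundary of $\Gamma_t$ therefore lies at
$$\frac{|\beta|}m=1+\frac{\operatorname{Ent}(\xi)+1-H_d+2t+o(1)}{\log m}.$$

Under the uniform law on the simplex, $\operatorname{Ent}(\xi)$ has mean $H_d-1$, and $\{\xi_1\ge1-\delta\}$ has probability $\delta^{d-1}$. Radial integration gives both counts, since the lattice-point errors are $o(n/\log m)$.

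In the tail sum, there are at most $Cn$ terms with $|\beta|\le2m$, each at most $\varepsilon_ne^{-tm}$. The remaining terms add up to $m^{-(1+o(1))m}$, which is negligible. ∎

**Part (a).** Fix $t>0$. Since $|\Gamma_t|>n$, there is a null $q\in\mathcal P_{\Gamma_t}$ with $\max_{\mathsf K}|q|=1$. Its Chebyshev coefficients are at most $2^d$ in modulus, so Lemma 5 gives $\|g_\ell q\|_{\mathcal H_k}\le Cn\,e^{tm}/\varepsilon_n$. Hence $\max_{\mathsf K}v_n^{1/2}\ge\varepsilon_ne^{-2tm}$. Apply (4) and let $t\downarrow0$.

**Part (b).** Fix $t>0$. By Lemma 8, $n-|\Gamma_{-t}|\ge cn/\log m$, so Corollary 7 applies to $\Gamma_{-t}$.

Let $f$ be null with $\|f\|_{\mathcal H_k}\le1$, and let $q$ be the part of the Chebyshev series of $f/g_\ell$ indexed by $\Gamma_{-t}$. Lemmas 5 and 8 give $|f/g_\ell-q|\le Cn\,\varepsilon_ne^{tm}$ on $\mathsf K$. The same bound holds for $|q|$ at the nodes. With overwhelming probability, $\max_{\mathsf K}|f|\le\varepsilon_ne^{2tm}$ for all such $f$. Thus $V_n^{1/2}\le\varepsilon_ne^{2tm}$, which together with (a) proves (b).

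**Part (c).** Oversampling forces null polynomials to be small on a fixed region. We show that this is incompatible with a nearly optimal error.

In the variables $\theta=\arccos x$, the law of a node dominates $(1+\eta_0)2^d\mu$ on a cube $\mathsf A\subset(0,\pi)^d$. Let $\theta^0$ be its centre. For a small $\eta>0$, put
$$\chi(\theta)=\prod_{j=1}^d\cos^{2\lfloor\eta m\rfloor}\Big(\frac{\theta_j-\theta_j^0}2\Big).$$
Let $q$ be null, of total degree at most $(1+\eta)m$, with $\max_{\mathsf K}|q|=1$. The frequencies of $q(\cos\theta)\chi(\theta)$ lie in the $\ell^1$-ball $S$ of radius $\{1+(d+1)\eta\}m$. Fix $\eta$ so small that $|S^+|\le(1+\eta_0/2)2^dn$.

Since $\chi\le e^{-cm}$ off $\mathsf A$, Proposition 6 gives $|q(\cos\theta)|\chi(\theta)\le e^{-cm/2}$ everywhere. On a smaller fixed cube around $\theta^0$, we have $\chi\ge e^{-cm/4}$. With overwhelming probability, all such $q$ therefore satisfy
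$$\int_{\mathbb T^d}\log|q(\cos\theta)|\,\mu(\mathrm d\theta)\le-c_1m, \tag{13}$$
for a constant $c_1>0$.

Now let $0<\delta<\min(\eta,1/10)$ and $t=\delta^d/3$. Suppose that $\max_{\mathsf K}v_n^{1/2}\le\varepsilon_ne^{tm}$. Put
$$\mathsf C=\{\beta\in\Gamma_\delta\setminus\Gamma_{-2t}:\beta_1\ge(1-\delta)|\beta|\}.$$
By Lemma 8, $|\Gamma_{-2t}|+|\mathsf C|>n$. Choose a null $q=\sum c_\beta T_\beta\in\mathcal P_{\Gamma_{-2t}\cup\mathsf C}$ with $\max_{\mathsf K}|q|=1$. By Lemma 5,
$$c\le\varepsilon_ne^{tm}\|g_\ell q\|_{\mathcal H_k}\le Cn\Big\{e^{-tm}+e^{(\delta+t)m}\max_{\beta\in\mathsf C}|c_\beta|\Big\}.$$
Thus $|c_\beta|\ge e^{-2\delta m}$ for some $\beta$ with $\beta_1\ge(1-2\delta)m$.

The total degree of $q$ is at most $K=\lfloor(1+\delta)m\rfloor$. The coefficient of $e^{\mathrm i\beta_1\theta_1}$ in $q(\cos\theta)$ is therefore a trigonometric polynomial of degree at most $3\delta m$ in each remaining variable. One of its Fourier coefficients has modulus at least $2^{-d}|c_\beta|$. Applying (5) first in $\theta_1$ and then in the other variables gives
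$$\int\log|q(\cos\theta)|\,\mathrm d\mu\ge\log(2^{-d}|c_\beta|)-\log\binom{2K}{K-\beta_1}-C\delta m\ge-C\delta\log(1/\delta)\,m,$$
with $C$ independent of $\delta$.

For small $\delta$, this contradicts (13). Hence $\max_{\mathsf K}v_n^{1/2}>\varepsilon_ne^{tm}$ with overwhelming probability, and (4) proves (c). ∎

### A.5 Proof of Theorem 2 for the Gaussian target

Mehler's formula reads, for $0<u<1$,
$$\sum_{b\ge0}u^b\psi_b(y)\psi_b(y')=\frac1{\sqrt{\pi(1-u^2)}}\exp\Big\{-\frac{1-u}{1+u}\frac{(y+y')^2}4-\frac{1+u}{1-u}\frac{(y-y')^2}4\Big\}. \tag{14}$$
Take $u=\lambda$ and $y=\sqrt s\,x$. Then $\phi(x)k(x,x')\phi(x')$ is a constant multiple of $\sum_\beta\lambda^{|\beta|}\psi_\beta(y)\psi_\beta(y')$. Consequently, $\mathcal H_k$ is described by
$$\phi(x)f(x)=\sum_\beta c_\beta\psi_\beta(y),\qquad\|f\|_{\mathcal H_k}^2=C_{\ell,d}\sum_\beta\lambda^{-|\beta|}c_\beta^2. \tag{15}$$

We work with the nodes $y_i=\sqrt s\,x_i$, and call $n$ times their density the *intensity*. Let $b_d$ be the volume of the unit ball of $\mathbb R^d$, and define
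$$I_t(y)=(2\pi)^{-d}b_d\,(2tm-\|y\|_2^2)_+^{d/2},\qquad\mathcal E_t=\operatorname{span}\{\psi_\beta:|\beta|\le tm\}.$$
The integral of $I_1$ is $(2\pi)^{-d}$ times the volume of the ball of radius $\sqrt{2m}$ in $\mathbb R^{2d}$, namely $m^d/d!=n$. Thus $I_1$ is the intensity under $p_n^\star$.

**Lemma 9.** *Fix $t\in(0,2]$ and $\eta,\sigma\in(0,1]$. Let $\|y_0\|_2^2\le2(t+\eta)m$, and let $\mathsf U$ be the cube of centre $y_0$ and side $\sigma\sqrt m$. Suppose that the intensity is at least $I_{t+3\eta}(y_0)$ on $\mathsf U$. With overwhelming probability, for all $q\in\mathcal E_t$ and $y\in\mathsf U$,*
$$|q(y)|\,e^{-\|y-y_0\|_2^2/2}\le e^{o(m)}\max_i|q(y_i)|+e^{-cm}\|q\|_{L^2}.$$
*The constants are uniform in $y_0$.*

*Proof.* Normalise $\|q\|_{L^2}=1$ and put $G(y)=q(y)e^{-\|y-y_0\|_2^2/2}$. The Bargmann transform (Folland, 1989) gives, in one variable,
$$\Big|\int\psi_b(y)\,\pi^{-1/4}e^{-(y-y_0)^2/2-\mathrm i\xi y}\,\mathrm dy\Big|^2=\frac{e^{-\zeta}\zeta^b}{b!},\qquad\zeta=\frac{y_0^2+\xi^2}2.$$
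In $d$ variables, put $\zeta=(\|y_0\|_2^2+\|\xi\|_2^2)/2$. The Cauchy–Schwarz inequality gives
$$|\widehat G(\xi)|^2\le C\,\mathbb P[\operatorname{Poisson}(\zeta)\le tm].$$
This is at most $Ce^{-c\zeta}$ when $\zeta\ge(t+2\eta)m$.

Periodise $G$ with period $\sigma\sqrt m$ in each coordinate, and keep only the frequencies with $\zeta\le(t+2\eta)m$. By Poisson summation and the bound $\|q\|_\infty\le Cm^{d/2}$, the resulting trigonometric polynomial differs from $G$ by at most $e^{-cm}$ on $\mathsf U$.

After identifying $\mathsf U$ with $\mathbb T^d$, its frequency set $S$ is a lattice ball of radius between $cm$ and $4m$. Hence
$$|S^+|=(1+o(1))\operatorname{vol}(\mathsf U)\,I_{t+2\eta}(y_0)\le\operatorname{vol}(\mathsf U)\,I_{t+3\eta}(y_0)-cm^d .$$
Apply Proposition 6 with $\mathsf A=\mathbb T^d$, ignoring the nodes outside $\mathsf U$. ∎

**Part (a).** Cover the ball of radius $C_1\sqrt m$ by translates of $\mathsf K$. On each of them, $\phi$ varies by a factor $e^{O(\sqrt m)}$. Use (2) on these cubes and $v_n\le1$ elsewhere. For $C_1$ large, every null $f$ satisfies
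$$\|\phi f\|_{L^2}^2\le\{e^{o(m)}V_n+\lambda^{2m}\}\|f\|_{\mathcal H_k}^2 . \tag{16}$$
There are more than $n$ indices with $|\beta|\le\lceil m\rceil$. By (15), some non-zero null $f$ satisfies $\|\phi f\|_{L^2}^2\ge c\lambda^m\|f\|_{\mathcal H_k}^2$. This proves (a).

**Part (b).** Fix a small $\eta>0$ and put $t=1-4\eta$. For $\sigma$ small enough, Lemma 9 applies at every $y_0\in\mathbb Z^d$ with $\|y_0\|_2^2\le2(t+\eta)m$. A union bound makes it hold at all these points simultaneously.

The harmonic oscillator $-\Delta+\|y\|_2^2$ has eigenvalue $2|\beta|+d$ on $\psi_\beta$. Every $q\in\mathcal E_t$ therefore satisfies
$$\int\|y\|_2^2\,q(y)^2\,\mathrm dy\le(2tm+d)\|q\|_{L^2}^2.$$
So the ball $\|y\|_2^2\le(2t+\eta)m$ carries a fixed fraction of $\|q\|_{L^2}^2$, and contains a point where $|q|\ge cm^{-d/4}\|q\|_{L^2}$. Lemma 9 at the nearest lattice point gives
$$\|q\|_{L^2}\le e^{o(m)}\max_i|q(y_i)|\quad\text{for all }q\in\mathcal E_t. \tag{17}$$

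Let $f$ be null with $\|f\|_{\mathcal H_k}\le1$, and let $q\in\mathcal E_t$ be the truncation of its series (15). Since $|\psi_\beta|\le1$, the remainder is at most $\lambda^{tm/2}e^{o(m)}$, both uniformly and in $L^2$. By (17), $\|\phi f\|_{L^2}\le\lambda^{tm/2}e^{o(m)}$.

Use the Cauchy–Schwarz inequality on the ball of radius $C_1\sqrt m$, and $|f|\le1$ outside it. This gives $V_n\le\lambda^{tm}e^{o(m)}$ with overwhelming probability. Letting $\eta\downarrow0$ proves (b).

**Part (c).** We need a version of (5) for Hermite functions.

**Lemma 10.** *Let $g=\sum_{b\le K}c_b\psi_b$ on $\mathbb R$, and let $1\le j\le K/2$. For $b\ge K-j$,*
$$\log|c_b|\le\int_0^{2\pi}\log|g(\sqrt{2K}\cos t)|\,\frac{\mathrm dt}{2\pi}+Cj\log(eK/j),$$
*where $C$ is an absolute constant.*

*Proof.* Let $M$ be the exponential of the integral, and write $g(y)=P(y/\sqrt{2K})e^{-y^2/2}$ with $P(x)=\sum_{a\le K}P_ax^a$. The geometric mean of $|P(\cos t)|$ is $Me^{K/2}$. That of $|\cos t-z|$ is at least $\max(1,|z|)/2$. Vieta's formulas therefore give
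$$|P_a|\le\binom Ka2^KMe^{K/2}.$$
Expanding monomials in Hermite polynomials,
$$c_b=\pi^{1/4}2^{-b/2}\sqrt{b!}\sum_{0\le i\le(K-b)/2}P_{b+2i}\,(2K)^{-b/2-i}\,\frac{(b+2i)!}{b!\,i!\,4^i}.$$
Now use $(b+2i)!/b!\le K^{2i}$ and $b!/K^b\le e\sqrt K\,e^{-b}$. We obtain
$$|c_b|\le CK^{1/4}M\binom Kj(2\sqrt e)^j\sum_{i\le j}\frac{K^i}{i!},$$
which implies the claim. ∎

By rotation invariance, we may assume that $\mathsf G$ contains a point $y^*$ of the first coordinate axis. Put $y_0=\sqrt{2m}\,y^*$. For $\eta$ and $\sigma$ small, Lemma 9 applies with $t=1+\eta$. With overwhelming probability, every null $q\in\mathcal E_{1+\eta}$ with $\|q\|_{L^2}=1$ then satisfies
$$|q|\le e^{-c_1m}\quad\text{on }y_0+c_1\sqrt m\,\mathsf K, \tag{18}$$
for a small constant $c_1>0$.

Let $0<\delta<\min(\eta,1/10)$ and $\epsilon=\delta^d/(3d)$. Suppose that $V_n\le\lambda^{(1-\epsilon/2)m}$. The two index sets
$$\{|\beta|\le(1-2\epsilon)m\},\qquad\mathsf C=\{\beta_1\ge m,\ |\beta|\le(1+\delta)m\}$$
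together contain $n\{(1-2\epsilon)^d+\delta^d+o(1)\}>n$ elements. Choose a null $q=\sum c_\beta\psi_\beta$ with coefficients supported on them and $\|q\|_{L^2}=1$. By (15) and (16),
$$1\le\sum_\beta\lambda^{(1-\epsilon)m-|\beta|}c_\beta^2\le\lambda^{\epsilon m}+Cn\,\lambda^{-(\epsilon+\delta)m}\max_{\beta\in\mathsf C}c_\beta^2 .$$
Hence $|c_\beta|\ge\lambda^{\delta m}$ for some $\beta=(\beta_1,\beta')\in\mathsf C$. Note that $|\beta'|\le\delta m$.

Put $g(y_1)=\int q(y_1,y')\psi_{\beta'}(y')\,\mathrm dy'$, with $g=q$ when $d=1$. This is a Hermite sum of degree at most $K=\lfloor(1+\delta)m\rfloor$, whose coefficient of index $\beta_1$ is $c_\beta$. Also,
$$|g(y_1)|\le\|q(y_1,\cdot)\|_{L^2}\le\sqrt{K+1}.$$
Formula (14) with $u=1/3$ gives $\psi_{\beta'}(y')^2\le C3^{\delta m}e^{-\|y'\|_2^2/2}$. Split the integral defining $g$ at the boundary of the cube in (18). For small $\delta$, we find $|g|\le e^{-c_2m}$ on a subinterval of $(-\sqrt{2m},\sqrt{2m})$ of length $c_2\sqrt m$, with $c_2$ independent of $\delta$.

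Lemma 10 now yields
$$\delta m\log\lambda\le\log|c_\beta|\le-c_3m+C\delta\log(1/\delta)\,m,$$
where $c_3>0$ and $C$ do not depend on $\delta$. This is false for small $\delta$. Therefore $V_n>\lambda^{(1-\epsilon/2)m}$ outside events of summable probability, which proves (c). ∎

### A.6 Proof of Theorem 3

We place the first coordinate at Gauss nodes and draw the others at random. Once a polynomial is controlled on one group of hyperplanes, division lowers its degree, so the next group needs fewer points.

**Construction.** Fix $\epsilon>0$ and an integer $L$. Let $K$ be a multiple of $2L$, and let $\Pi_1$ be the first marginal of $\Pi$. Let $W$ be the monic orthogonal polynomial of degree $K/2$ for the measure $e^{-t^2/(2\ell^2)}\Pi_1(\mathrm dt)$, with zeros $t_1,\dots,t_{K/2}$.

Split the zeros into blocks $l=0,\dots,L-1$ of equal size, and put $K_l=K\{1-l/(2L)\}$. Give each zero of block $l$ the weight $(1+\epsilon)K_l^{d-1}/(d-1)!$. The total weight is
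$$(1+\epsilon)\frac{K^d}{d!}\{1-2^{-d}+O(1/L)\}.$$
Take the largest $K$ for which this is at most $n$. For $\epsilon$ small and $L$ large, $\lim_{n\to\infty}K/m>\kappa$.

Under $P_n$, the first coordinate is a zero chosen with probability proportional to its weight. The other coordinates are independent arcsine variables.

By Chernoff's bound, each hyperplane of block $l$ receives at least $(1+\epsilon/2)K_l^{d-1}/(d-1)!$ nodes, except with probability $e^{-cK^{d-1}}$. Apply Corollary 7 on each hyperplane, in dimension $d-1$ and with parameter $K$. Outside an event of probability $\exp(-cK^{3(d-1)/5})$, we obtain the following property.

> (N) On each hyperplane section of $\mathsf K$ in block $l$, every polynomial of total degree at most $K_l$ is bounded by $e^K$ times its largest modulus at the nodes of that section.

**Separation of the zeros.** The Gauss weights are at most one, so
$$W'(t_j)^2\ge\int\Big\{\frac{W(t)}{t-t_j}\Big\}^2e^{-t^2/(2\ell^2)}\,\Pi_1(\mathrm dt)\ge e^{-CK}.$$
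For the last inequality, a monic polynomial of degree below $K$ has maximum modulus at least $2^{-K}$ on $[-1,1]$. By Markov's polynomial inequality, it exceeds half this maximum on an interval of length $c/K^2$, and (H1)(B) applies.

Since $|t_i-t_j|\le2$, every partial product of the numbers $|t_i-t_j|$ over $i\ne j$ is also at least $e^{-CK}$.

**The error.** Let $f$ be null with $\|f\|_{\mathcal H_k}\le1$, and let $q_0$ be the Taylor polynomial of $f/g_\ell$ of total degree $K-1$. By (1) and the Cauchy–Schwarz inequality,
$$\max_{\mathsf K}|f/g_\ell-q_0|\le\Big\{\sum_{j\ge K}\frac{(d/\ell^2)^j}{j!}\Big\}^{1/2}\le e^{CK}K^{-K/2}=:\Delta.$$
In particular, $|q_0|\le\Delta$ at every node.

Let $W_l$ be the monic polynomial in the first coordinate whose zeros form block $l$. Divide successively in that coordinate:
$$q_l=\varrho_l+W_l\,q_{l+1},\qquad l=0,\dots,L-1.$$
Here $q_l$ has total degree less than $K_l$, and $\varrho_l$ is its Lagrange interpolant, in the first coordinate, at the zeros of $W_l$.

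Suppose that $|q_l|\le\Delta_l$ at the nodes of blocks $l,\dots,L-1$. Property (N) and the separation bound give $|\varrho_l|\le e^{CK}\Delta_l$ on $\mathsf K$. Dividing by $W_l$ gives $|q_{l+1}|\le e^{CK}\Delta_l$ at the nodes of the later blocks. By induction,
$$\max_{\mathsf K}|q_0-Wq_L|\le e^{CLK}\Delta .$$

Finally, $q_L$ has degree less than $K/2$. The orthogonality of $W$ and the independence of the first coordinate give $\Pi(g_\ell Wq_L)=0$. Hence $|\Pi(f)|\le e^{CLK}\Delta$, and
$$V_n\le e^{CLK}K^{-K}\le\tfrac12m^{-\kappa m}$$
for large $n$.

The failure probabilities are summable, which gives the almost sure statement. When $d\ge3$, they are also $o(m^{-\kappa m})$, so that $R_n\le\mathbb E[V_n]\le m^{-\kappa m}$. ∎

## References

F. Bach. On the equivalence between kernel quadrature rules and random feature expansions. *Journal of Machine Learning Research*, 18, 2017.

E. Bandoni, C. P. Robert and J. Stoehr. Rate-optimal randomised kernel quadrature. arXiv:2605.18134, 2026.

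A. Belhadji, R. Bardenet and P. Chainais. Kernel quadrature with DPPs. In *Advances in Neural Information Processing Systems*, 2019.

R. J. Berman and J. Ortega-Cerdà. Sampling of real multivariate polynomials and pluripotential theory. *American Journal of Mathematics*, 140, 2018.

S. Boucheron, G. Lugosi and P. Massart. *Concentration Inequalities*. Oxford University Press, 2013.

F.-X. Briol, C. J. Oates, J. Cockayne, W. Y. Chen and M. Girolami. On the sampling problem for kernel quadrature. In *International Conference on Machine Learning*, 2017.

F.-X. Briol, C. J. Oates, M. Girolami, M. A. Osborne and D. Sejdinovic. Probabilistic integration: a role in statistical computation? *Statistical Science*, 34, 2019.

A. Cohen and G. Migliorati. Optimal weighted least-squares methods. *SMAI Journal of Computational Mathematics*, 3, 2017.

J.-P. Demailly. Regularization of closed positive currents and intersection theory. *Journal of Algebraic Geometry*, 1, 1992.

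G. B. Folland. *Harmonic Analysis in Phase Space*. Princeton University Press, 1989.

T. Karvonen, C. J. Oates and M. Girolami. Integration in reproducing kernel Hilbert spaces of Gaussian kernels. *Mathematics of Computation*, 90, 2021.

T. Karvonen and Y. Suzuki. Approximation in Hilbert spaces of the Gaussian and related analytic kernels. arXiv:2209.12473, first version 2022.

D. Krieg and M. Sonnleitner. Random points are optimal for the approximation of Sobolev functions. *IMA Journal of Numerical Analysis*, 44, 2024.

F. Y. Kuo, I. H. Sloan and H. Woźniakowski. Multivariate integration for analytic functions with Gaussian kernels. *Mathematics of Computation*, 86, 2017.

H. J. Landau. Necessary density conditions for sampling and interpolation of certain entire functions. *Acta Mathematica*, 117, 1967.

K. Mahler. An application of Jensen's formula to polynomials. *Mathematika*, 7, 1960.

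S. Neumayer, M. Schäfer and T. Ullrich. Random nodes with positive weights: Richter–Tchakaloff rules and optimal positive quadrature. arXiv:2610.32699, 2026.

T. Ohsawa and K. Takegoshi. On the extension of $L^2$ holomorphic functions. *Mathematische Zeitschrift*, 195, 1987.

C. Rieger and B. Zwicknagl. Improved exponential convergence rates by oversampling near the boundary. *Constructive Approximation*, 39, 2014.

M. Sonnleitner and M. Ullrich. On the power of iid information for linear approximation. arXiv:2310.12740, 2023.

I. Steinwart, D. Hush and C. Scovel. An explicit description of the reproducing kernel Hilbert spaces of Gaussian RBF kernels. *IEEE Transactions on Information Theory*, 52, 2006.

T. Tao and V. Vu. On random $\pm1$ matrices: singularity and determinant. *Random Structures and Algorithms*, 28, 2006.
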